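\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}

\title{From Lipschitz Control Laws to Global Optimality in Nonlinear Model Predictive Control of Invertible Input-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Certifying the suboptimality of approximate nonlinear model predictive control ordinarily calls for global optimisation over trajectories. We show that Lipschitz continuity of the control law can remove this need. The setting is a smooth input-affine system with invertible drift, a constant or slowly varying input matrix, a quadratic input cost, and convex input, state and terminal constraints. The state costs may be nonconvex. Suppose that, for each horizon up to $N$, the optimal input sequence is unique and Lipschitz on a sublevel set of the value function. Then every Karush--Kuhn--Tucker (KKT) point with suitably bounded multipliers, and with cost at least one stage cost below that level, is globally optimal. Moreover, a computable KKT residual bounds the global suboptimality. When only the inputs are constrained, this yields global solutions in a number of gradient steps with no explicit dependence on the dimension. In that case, a Lipschitz network with uniformly small residual on a backward reachable set is also globally near-optimal, with no assumption on the optimal law. Dropping either invertibility or the Lipschitz property makes exponentially many evaluations necessary.
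\end{abstract}

\section{Introduction}

Nonlinear model predictive control (NMPC) defines its feedback through an optimisation problem that is generally nonconvex. Neural networks have long been used to move this computation offline \cite{Parisini1995}. Closed-loop guarantees can then be recovered by bounding the approximation error within a robust design \cite{Hertneck2018,Alsmeier2026}, or by storing a backup trajectory \cite{Hose2023}.

Wang, Margellos and Cannon \cite{Wang2026} instead derive practical stability from a bound on the cost suboptimality of the predicted input sequence. For linear MPC, such a bound follows from a duality gap \cite{Zhang2019}. For NMPC, a sequence may satisfy every local optimality condition and still be far from optimal. The bound in \cite{Wang2026} is therefore computed by branch-and-bound over the states and inputs of all prediction stages.

A related difficulty is the size of the network. Sufficient sizes can be derived from the Lipschitz constant of the control law \cite{LiYou2026}, but approximating a general Lipschitz function requires a number of weights that is exponential in the state dimension \cite{Yarotsky2017}. Local optimisation scales much better, yet its guarantees usually rest on further structure. First-order solutions are known to be stabilising for feedback-linearisable systems with compatible costs \cite{Westenbroek2021}, while continuation methods assume that the tracked solution is nondegenerate \cite{Ohtsuka2004}.

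Lipschitz continuity itself is normally a conclusion, obtained from second-order conditions \cite{Robinson1980}. Local converses hold when every decision variable can be perturbed linearly \cite{Poliquin1998}, whereas an NMPC law describes perturbations of the initial state only. Two classical results suggest that continuity also has global consequences. In continuous time, a sufficiently regular family of extremals covering the state space is optimal \cite{Piccoli2000}. In approximation theory, a subset of Euclidean space with unique nearest points is convex, a fact that Vlasov approached by fixed-point methods \cite{Vlasov1973}. Our use of Brouwer's theorem is inspired by the latter argument.

This leads to two questions. Can an NMPC problem with a Lipschitz optimal law have spurious local minima? Can a network be certified as globally near-optimal from its local optimality conditions? We study both for input-affine systems with invertible drift and a constant or slowly varying input matrix. For the first, we prove that Lipschitz laws for the horizons $1,\ldots,N$ restore the duality-gap bound on a sublevel set, up to a constant factor. Hard state and terminal constraints are allowed, and no constraint qualification or second-order condition is assumed. The factor has no explicit dependence on the dimension, and is exponential only in the number of stages from which the optimal prediction approaches a constraint. For the second, we show that the Lipschitz property of the network can take the place of that of the optimal law, provided its residual is small on a backward reachable set.

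Section~\ref{sec:global} formulates the problem and proves the global bound. Section~\ref{sec:cert} turns to the certification of networks, Section~\ref{sec:complexity} derives upper and lower complexity bounds, and Section~\ref{sec:conclusion} discusses limitations. Two proofs are deferred to Appendices~\ref{app:scp} and~\ref{app:lower}.

\section{Global Optimality under a Lipschitz Law}
\label{sec:global}

\subsection{Problem Formulation}

We consider dynamics and stage costs of the form
\begin{equation}
f(x,u)=g(x)+B(x)u,\quad
\ell(x,u)=\ell_0(x)+\tfrac12\|u\|^2,
\end{equation}
with $x\in\R^{n_x}$, $u\in\R^{n_u}$ and $g(0)=0$. Any positive definite input weight can be normalised in this way. Norms are Euclidean or induced by the Euclidean norm. The problem of horizon $k\leq N$ is
\begin{subequations}\label{eq:nmpc}
\begin{align}
\min_{\bu\in\cU^k}\quad
&J_k(x,\bu)=\sum_{j=0}^{k-1}\ell(x_j,u_j)+V_f(x_k)\\
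\mathrm{s.t.}\quad
&x_0=x,\quad x_{j+1}=f(x_j,u_j),\\
&x_j\in\cX_j,\quad j=1,\ldots,k,
\end{align}
\end{subequations}
where $\cX_j=\cX$ for $j<k$ and $\cX_k=\cX_f$. The sets $\cU$, $\cX$ and $\cX_f$ are closed and convex and contain the origin, and $\cU$ is bounded. The initial state is left unconstrained, which changes nothing for $x\in\cX$. We call the problem \emph{input-constrained} if $\cX=\cX_f=\R^{n_x}$. This case includes state constraints softened by smooth penalties.

Let $V_k$ be the optimal value, equal to $+\infty$ at infeasible states. For $k=0$, we set $J_0=V_f$ and regard $\cX_f$ as the feasible set. Write $\Omega^k_c=\{x:V_k(x)\leq c\}$. All estimates take place in a closed ball $\cZ$ centred at the origin, and $P$ is a number satisfying $\|\nabla_xJ_k\|\leq P$ on $\cZ\times\cU^k$ for $0\leq k\leq N$.

\begin{assumption}\label{ass:data}
The functions $g,B,\ell_0,V_f$ are three times continuously differentiable. Both $\ell_0$ and $V_f$ vanish at the origin and are at least $q\|x\|^2$, where $q>0$. The map $g$ is a bijection of $\R^{n_x}$ with an $\alpha$-Lipschitz inverse. The matrix $B$ is $b_1$-Lipschitz, $\|B(x)\|\leq b_0$, $\|u\|\leq\bar u$ on $\cU$, and
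\begin{equation}\label{eq:small}
\alpha b_1(\bar u+b_0P)\leq\tfrac12 .
\end{equation}
\end{assumption}

If $B$ is constant, \eqref{eq:small} holds for every $P$. This case includes general plants $x^+=F(x,v)$ in the input-rate form $v^+=v+u$, whenever $(x,v)\mapsto(F(x,v),v)$ has a Lipschitz inverse. For the Euler discretisation of an input-affine problem with Lipschitz vector fields and a bounded input matrix, the left-hand side of \eqref{eq:small} is of the order of the sampling period, when $\cZ$ and the prediction time are fixed.

The criterion of \cite{Wang2026} asks for a feasible sequence $\hat\bu(x)$ with
\begin{equation}\label{eq:criterion}
J_N(x,\hat\bu(x))-V_N(x)\leq\eta\|x\|^2+\beta,\qquad \eta<q,
\end{equation}
for all $x\in\Omega^N_c$. We recall why this gives stability. Suppose $V_N(x)\leq b\|x\|^2$ on $\Omega^N_c$, and $V_N\leq V_{N-1}$ on $\Omega^{N-1}_c$, as the usual terminal conditions ensure. Let $\rho=1-(q-\eta)/b$. The successor state satisfies $V_{N-1}(x^+)\leq J_N-\ell\leq\rho V_N(x)+\beta$. If $c\geq\beta/(1-\rho)$, then $\Omega^N_c$ is invariant and $V_N(x^+)\leq\rho V_N(x)+\beta$. Stability is therefore practical, and exponential when $\beta=0$.

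\subsection{The KKT Gap as a Global Bound}

Define the Hamiltonian $H(x,u,p)=\ell(x,u)+p^\top f(x,u)$. Its minimiser over $\cU$, denoted by $\pi(x,p)$, is the projection of $-B(x)^\top p$ onto $\cU$. Given a feasible pair $(x,\bu)$ and multipliers $\nu_1,\ldots,\nu_k\in\R^{n_x}$, set $\nu_0=0$ and
\begin{equation}
p_k=\nabla V_f(x_k)+\nu_k,\quad
p_j=\nabla_xH(x_j,u_j,p_{j+1})+\nu_j .
\end{equation}
The multipliers are \emph{admissible} if $\sum_j\|\nu_j\|\leq P$ and $\|p_j\|\leq P$ for $j\geq1$. In the input-constrained case we take $\nu_j=0$, which is admissible for trajectories in $\cZ$. With $\pi_j=\pi(x_j,p_{j+1})$, the \emph{KKT gap} is
\begin{align}
\gamma={}&\sum_{j=0}^{k-1}
\bigl[H(x_j,u_j,p_{j+1})-H(x_j,\pi_j,p_{j+1})\bigr]\notag\\
&+\sum_{j=1}^{k}\sup_{z\in\cX_j}\nu_j^\top(z-x_j).
\label{eq:gap}
\end{align}
It is evaluated by one forward and one backward pass. Every term is nonnegative, and $\gamma=0$ is equivalent to the KKT conditions. Strong convexity of $H$ in $u$ gives
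\begin{equation}\label{eq:res}
\textstyle\sum_j\|u_j-\pi_j\|^2\leq2\gamma .
\end{equation}
Each tail of a trajectory with admissible multipliers inherits admissible multipliers, with gap at most $\gamma$.

For linear dynamics and convex costs, $\gamma$ is a duality gap. To obtain a comparable bound without convexity, we require a Lipschitz law on a sublevel set enlarged by one stage cost.

\begin{assumption}\label{ass:lip}
There are levels $\bar c>c>0$ such that $c+\ell(z,v)\leq\bar c$ whenever $v\in\cU$ and $f(z,v)\in\Omega^k_c$ for some $k<N$. The sets $\Omega^k_{\bar c}$, $0\leq k\leq N$, lie in $\cZ$. For $1\leq k\leq N$, the optimal sequence $\bu^k(x)$ of \eqref{eq:nmpc} is unique and $\Lambda$-Lipschitz on $\Omega^k_{\bar c}$.
\end{assumption}

Throughout, $M\geq2$ is an upper bound on $\alpha$, $b_0$, $b_1$, $\bar u$, $P$, $\Lambda$ and $1/q$, and also on $c$ and $1/c$ when Assumption~\ref{ass:lip} is used. It further bounds the second and third derivatives of $\ell$ and $J_k$, and the first and second derivatives of each predicted state, on $\cZ\times\cU^k$ for all $k\leq N$. As in any single-shooting analysis, $M$ may grow with $N$ for unstable plants. The symbol $C$ denotes absolute constants, which may change between occurrences.

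A state $x\in\Omega^k_c$ is \emph{slack for horizon $k$} if all inputs and constrained states of its optimal trajectory are at distance at least $1/M$ from the complements of their constraint sets.

\begin{theorem}[Global bound]\label{thm:main}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:lip} hold. Let $(x,\bu)$ be feasible for horizon $N$, with $J_N(x,\bu)\leq c$, admissible multipliers and gap $\gamma$. Let $T$ be the number of indices $j<N$ for which $x_j$ is not slack for horizon $N-j$. Then
\begin{equation}\label{eq:main}
J_N(x,\bu)-V_N(x)+\|\bu-\bu^N(x)\|^2\leq\Gamma\gamma,
\end{equation}
where $\Gamma=N^4M^{C(T+1)}$. In particular, every KKT point with admissible multipliers and cost at most $c$ is the global minimiser. If $B$ is constant, this holds for every KKT point of cost at most $c$.
\end{theorem}

We always have $T\leq N$, and $T=0$ if the optimal trajectories from the sets $\Omega^k_c$ keep a distance $1/M$ from the constraints. If all states of norm below $r$ are slack, then $T\leq c/(qr^2)$ for every horizon.

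Three lemmas prepare the proof. The first holds for any smooth problem of this form.

\begin{lemma}\label{lem:lagr}
Let $(x,\bu)$ and $(x',\bu')$ be feasible for horizon $k$, with $x,x'\in\cZ$. If the first pair has admissible multipliers and gap $\gamma$, then
\begin{align}
J_k(x',\bu')\geq{}&J_k(x,\bu)+p_0^\top(x'-x)-\gamma\notag\\
&-M^2\bigl(\|x'-x\|^2+\|\bu'-\bu\|^2\bigr).
\end{align}
\end{lemma}

\begin{proof}
Regard $\mathcal L=J_k+\sum_j\nu_j^\top x_j$ as a function of the initial state and the inputs. Its Hessian is bounded by $M+M^2$. At $(x,\bu)$, its partial gradients are $p_0$ and $\nabla_uH(x_j,u_j,p_{j+1})$. Since $H$ is quadratic in $u$,
\begin{multline*}
\nabla_uH(x_j,u_j,p_{j+1})^\top(u_j'-u_j)+\tfrac12\|u_j'-u_j\|^2\\
\geq H(x_j,\pi_j,p_{j+1})-H(x_j,u_j,p_{j+1}).
\end{multline*}
By feasibility, $\sum_j\nu_j^\top(x_j'-x_j)$ is at most the second sum in \eqref{eq:gap}. Taylor's inequality for $\mathcal L$ now gives the claim, because $(M+M^2+1)/2\leq M^2$.
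\end{proof}

For $v\in\cU$, the map $z\mapsto g^{-1}(y-B(z)v)$ is a contraction by \eqref{eq:small}. Hence $f(z,v)=y$ has a unique solution $z=\psi(y,v)$. If $z'=\psi(y',v')$, then
\begin{equation}\label{eq:pre}
(1-\alpha b_1\bar u)\|z-z'\|\leq\alpha\bigl(\|y-y'\|+b_0\|v-v'\|\bigr).
\end{equation}
For $y=y'$, \eqref{eq:small} and \eqref{eq:pre} imply
\begin{equation}\label{eq:pre2}
\|z-z'\|\leq2M^2\|v-v'\|,\quad
b_1P\|z-z'\|\leq\tfrac12\|v-v'\|.
\end{equation}

The next lemma is the central step. It compares a given trajectory with a control law by evaluating the law at a different predecessor of the same next state. That predecessor is selected by a fixed-point argument.

\begin{lemma}\label{lem:step}
Suppose Assumption~\ref{ass:data} holds. Let $(x,\bu)$ be feasible for horizon $k\geq1$, with admissible multipliers and gap at most $\gamma$. Write $\bu=(u,\bw)$ and let $y=f(x,u)\in\cZ$. Let $\hat\bu(z)=(s(z),\hat\bw(z))$ be feasible and $\Lambda$-Lipschitz on $\psi(y,\cU)$. Suppose there are $E,\varepsilon\geq0$ such that, for all $v\in\cU$ and $z=\psi(y,v)$, we have $f(z,s(z))\in\cZ$ and
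\begin{align}
J_k(z,\hat\bu(z))&\leq J_k(z,(v,\bw))+\varepsilon\notag\\
&\qquad+M^2\|\hat\bu(z)-(v,\bw)\|^2,\label{eq:hypa}\\
\|\hat\bw(z)-\bw\|&\leq\Lambda\|f(z,s(z))-y\|+E.\label{eq:hypb}
\end{align}
Then $\|\bu-\hat\bu(x)\|\leq K(E+\sqrt\gamma+\sqrt\varepsilon)$, where $K=M^C$.
\end{lemma}

\begin{proof}
Let $t=1/(40M^6)$. The map
\begin{equation}
v\mapsto(1-t)\,s(\psi(y,v))+tu
\end{equation}
is continuous from $\cU$ to itself, so Brouwer's theorem gives a fixed point $v$. Put $z=\psi(y,v)$, $s=s(z)$, $\hat\bw=\hat\bw(z)$, $y'=f(z,s)$, $p=p_1$ and $d=\|s-u\|$. Then $s-v=t(s-u)$ and $\|v-u\|\leq d$. Since $y'-y=B(z)(s-v)$,
\begin{equation}\label{eq:close}
\|y'-y\|\leq Mtd,\qquad\|\hat\bw-\bw\|\leq M^2td+E .
\end{equation}

Apply Lemma~\ref{lem:lagr} to the tails $(y,\bw)$ and $(y',\hat\bw)$. The initial costate of the first tail is $p-\nu_1$. As $y'\in\cX_1$, the quantity $\nu_1^\top(y'-y)$ is bounded by the term with $j=1$ in the second sum of \eqref{eq:gap}, which is not part of the gap of that tail. Therefore
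\begin{align*}
J_{k-1}(y',\hat\bw)\geq{}&J_{k-1}(y,\bw)+p^\top(y'-y)-\gamma\\
&-M^2\bigl(\|y'-y\|^2+\|\hat\bw-\bw\|^2\bigr).
\end{align*}
Inserting this in \eqref{eq:hypa} and using \eqref{eq:close} gives
\begin{equation}\label{eq:upper}
H(z,s,p)-H(z,v,p)\leq5M^6t^2d^2+4M^2E^2+\gamma+\varepsilon .
\end{equation}

On the other hand, direct expansion shows that
\begin{multline*}
\frac{H(z,s,p)-H(z,v,p)}{t}=\Bigl(1-\frac t2\Bigr)d^2\\
+\nabla_uH(x,u,p)^\top(s-u)+p^\top\bigl(B(z)-B(x)\bigr)(s-u).
\end{multline*}
The second term is at least $-4\gamma-d^2/8$, because $H(x,u+(s-u)/4,p)\geq H(x,u,p)-\gamma$. The third is at least $-d^2/2$, by \eqref{eq:pre2} and $x=\psi(y,u)$. Thus
\begin{equation}\label{eq:lower}
H(z,s,p)-H(z,v,p)\geq t\,(d^2/4-4\gamma).
\end{equation}
Since $5M^6t=1/8$, \eqref{eq:upper} and \eqref{eq:lower} yield
\begin{equation*}
d^2\leq32\gamma+320M^6(4M^2E^2+\gamma+\varepsilon).
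\end{equation*}
Finally, \eqref{eq:pre2} and \eqref{eq:close} give
\begin{align*}
\|\bu-\hat\bu(x)\|&\leq d+\|\hat\bw-\bw\|+\Lambda\|z-x\|\\
&\leq E+(2+2M^3)d. \qedhere
\end{align*}
\end{proof}

Iterating Lemma~\ref{lem:step} loses a factor $K$ at every stage. The last lemma prevents this loss from accumulating at slack states.

\begin{lemma}\label{lem:slack}
Under Assumptions~\ref{ass:data} and~\ref{ass:lip}, there is $A=NM^C$ with the following property. Let $x\in\Omega^k_c$ be slack for horizon $k$, and let $\bu$ be feasible at $x$, with admissible multipliers and gap at most $\gamma$. If $\|\bu-\bu^k(x)\|\leq1/A$ and $\sqrt\gamma\leq1/A$, then $\|\bu-\bu^k(x)\|\leq A\sqrt\gamma$.
\end{lemma}

\begin{proof}
Let $W_k=\nabla^2_{\bu\bu}J_k$ and $Q_k=D_x\nabla_{\bu}J_k$, evaluated at $(x,\bu^k(x))$. We first bound $W_k$ from below.

For $x'$ near $x$, the sequence $\bu^k(x)$ is feasible at $x'$, so $x'\in\Omega^k_{\bar c}$. No constraint is active at $\bu^k(x')$, by continuity, and hence $\nabla_{\bu}J_k(x',\bu^k(x'))=0$. Passing to a subsequential limit of difference quotients gives, for each $\xi\in\R^{n_x}$, a vector $S_k(\xi)$ with
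\begin{equation}\label{eq:jacobi}
Q_k\xi+W_kS_k(\xi)=0,\qquad\|S_k(\xi)\|\leq\Lambda\|\xi\|.
\end{equation}
The same applies to the tails of the optimal trajectory, whose initial states are also slack.

Take a direction $\Delta=(\Delta_0,\Delta_+)$ and let $h=(h_0,h_+)=W_k\Delta$. By \eqref{eq:jacobi} and symmetry, $\xi^\top Q_k^\top\Delta=-S_k(\xi)^\top h$, so $\|Q_k^\top\Delta\|\leq\Lambda\|h\|$. With $p=\nabla_xJ_{k-1}$ evaluated on the tail,
\begin{equation*}
\nabla_xJ_k=\nabla\ell_0+(D_xf)^\top p,\qquad
\nabla_{u_0}J_k=u_0+B^\top p .
\end{equation*}
Differentiate both identities along $\Delta$, and write $\dot p$ for the derivative of $p$. Since $\|(Dg)^{-1}\|\leq\alpha$, we obtain $h_0=\Delta_0+B^\top\dot p$ and
\begin{equation*}
\|\dot p\|\leq\alpha\bigl(\|Q_k^\top\Delta\|+b_1\bar u\|\dot p\|+b_1P\|\Delta_0\|\bigr).
\end{equation*}
By \eqref{eq:small}, $\|\dot p\|\leq2\alpha(\Lambda+b_1P)\|h\|$, and so $\|\Delta_0\|\leq M^C\|h\|$.

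Next, $h_+=Q_{k-1}B\Delta_0+W_{k-1}\Delta_+$. Hence the vector $\Delta'=\Delta_+-S_{k-1}(B\Delta_0)$ satisfies $W_{k-1}\Delta'=h_+$, and
\begin{equation*}
\|\Delta\|\leq(1+\Lambda b_0)\|\Delta_0\|+\|\Delta'\|.
\end{equation*}
Induction on $k$ gives $\|\Delta\|\leq kM^C\|W_k\Delta\|$. As $W_k\succeq0$ at an interior minimiser, we conclude that $W_k\succeq\mu I$ with $\mu=1/(NM^C)$.

Choose $A\geq\max\{2M/\mu,4M^2\}$. The Hessian is then at least $\mu I/2$ between $\bu^k(x)$ and $\bu$, so
\begin{equation*}
\|\bu-\bu^k(x)\|\leq(2/\mu)\|\nabla_{\bu}J_k(x,\bu)\|.
\end{equation*}
The trajectory of $\bu$ has margin $1/(2M)$ from every constraint. Thus \eqref{eq:gap} gives $\sum_j\|\nu_j\|\leq2M\gamma$. By \eqref{eq:res}, each $\pi_j$ is interior to $\cU$, so that $\nabla_{u_j}\mathcal L=u_j-\pi_j$. It follows that
\begin{equation*}
\|\nabla_{\bu}J_k(x,\bu)\|\leq\sqrt{2\gamma}+2M^2\gamma\leq2\sqrt\gamma .
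\end{equation*}
The claim follows since $4/\mu\leq A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every tail of $\bu$ costs at most $c$, so $x_{N-k}\in\Omega^k_c$. Let $E_k$ be the distance between the last $k$ inputs of $\bu$ and $\bu^k(x_{N-k})$, with $E_0=0$.

We apply Lemma~\ref{lem:step} to the tail of length $k$, with $\hat\bu=\bu^k$. At $z=\psi(y,v)$, the sequence $(v,\bw)$ is feasible and costs at most $\ell(z,v)+c\leq\bar c$. Hence $z\in\Omega^k_{\bar c}$, and \eqref{eq:hypa} holds with $\varepsilon=0$ by optimality. The optimal successor $y'$ lies in $\Omega^{k-1}_{\bar c}$, and uniqueness gives $\hat\bw(z)=\bu^{k-1}(y')$. Thus \eqref{eq:hypb} holds with $E=E_{k-1}$, and
\begin{equation}\label{eq:rec}
E_k\leq K(E_{k-1}+\sqrt\gamma).
\end{equation}

Suppose first that $A^2(2K)^{T+1}\sqrt\gamma\leq1$. Let $T_k$ count the states among $x_{N-1},\ldots,x_{N-k}$ that are not slack. We claim that $E_k\leq A(2K)^{T_k}\sqrt\gamma$. Given the claim for $k-1$, \eqref{eq:rec} implies
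\begin{equation*}
E_k\leq A(2K)^{T_{k-1}+1}\sqrt\gamma\leq1/A .
\end{equation*}
If $x_{N-k}$ is not slack, this is the claim for $k$. Otherwise, Lemma~\ref{lem:slack} improves the bound to $E_k\leq A\sqrt\gamma$. Hence $E_N\leq A(2K)^T\sqrt\gamma$. Lemma~\ref{lem:lagr} gives $J_N-V_N\leq M^2E_N^2+\gamma$, which proves \eqref{eq:main}.

In the remaining case, $\gamma>A^{-4}(2K)^{-2T-2}$. Both $\bu$ and $\bu^N(x)$ have squared norm at most $2c$, so the left-hand side of \eqref{eq:main} is at most $9c$, and the bound again follows.

For constant $B$, any given multipliers become admissible after $P$ and $M$ are increased.
\end{proof}

Theorem~\ref{thm:main} reduces \eqref{eq:criterion} to the test $\Gamma\gamma\leq\eta\|x\|^2+\beta$ on a feasible prediction of cost at most $c$. Read in the other direction, a single spurious KKT point of this kind shows that, for some horizon $k\leq N$, the optimal sequence is nonunique or not Lipschitz on $\Omega^k_{\bar c}$. Assumption~\ref{ass:lip}, however, concerns the unknown optimal law. We next replace it by conditions on the approximate controller.

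\section{Suboptimality Certification from Local Conditions}
\label{sec:cert}

\subsection{Input Constraints}

When only the inputs are constrained, one network of horizon $N$ suffices. Fix a bounded set $\mathcal Y$, and let $\mathcal D$ be the set of states that can be steered into $\mathcal Y$ in $N$ steps. Take $\cZ$ to contain all $N$-step trajectories from $\mathcal D$ with inputs in $\cU$.

\begin{theorem}\label{thm:single}
Suppose Assumption~\ref{ass:data} holds and the problem is input-constrained. Let $\hat\bu:\mathcal D\to\cU^N$ be $\Lambda$-Lipschitz, with gap satisfying
\begin{equation}\label{eq:test}
\gamma(z)\leq\eta_0\|z\|^2+\beta_0,\qquad\forall z\in\mathcal D,
\end{equation}
where $0\leq\eta_0\leq M^{-CN}$ and $\beta_0\geq0$. If an optimal sequence $\bu^\star$ at $x$ has its terminal state in $\mathcal Y$, then
\begin{multline}
J_N(x,\hat\bu(x))-V_N(x)+\|\hat\bu(x)-\bu^\star\|^2\\
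\leq M^{CN}(\eta_0\|x\|^2+\beta_0).
\end{multline}
For $\mathcal Y=\{y:V_f(y)\leq c\}$, this covers every $x\in\Omega^N_c$. If the gap vanishes on $\mathcal D$, continuity of $\hat\bu$ suffices to conclude that $\hat\bu(x)=\bu^\star$.
\end{theorem}

\begin{proof}
Let $y\in\mathcal Y$ be the optimal terminal state. For $\mathbf v\in\cU^N$, let $\Psi(\mathbf v)\in\mathcal D$ be the unique state that $\mathbf v$ steers to $y$. It is continuous in $\mathbf v$ by \eqref{eq:pre}. Brouwer's theorem gives $\mathbf v=\hat\bu(\Psi(\mathbf v))$ for some $\mathbf v$. Thus the network's trajectory from $z=\Psi(\mathbf v)$ also ends at $y$.

Let $\xi_j$, $\omega_j$ and $\zeta_j$ be the distances between the states, inputs and costates of the two trajectories. Then $\xi_N=\zeta_N=0$. The optimal trajectory has zero gap, by first-order optimality. Nonexpansiveness of projection and \eqref{eq:res} give
\begin{equation*}
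\omega_j\leq\sqrt{2\gamma(z)}+b_0\zeta_{j+1}+b_1P\xi_j .
\end{equation*}
Substituting this in \eqref{eq:pre} and using \eqref{eq:small} yields
\begin{equation*}
\xi_j\leq2\alpha\bigl(\xi_{j+1}+b_0^2\zeta_{j+1}+b_0\sqrt{2\gamma(z)}\bigr).
\end{equation*}
The costate recursion gives $\zeta_j\leq M^C(\xi_j+\omega_j+\zeta_{j+1})$. Backward induction therefore shows that
\begin{equation}\label{eq:back}
e^2:=\|z-x\|^2+\|\hat\bu(z)-\bu^\star\|^2\leq R\,\gamma(z),
\end{equation}
with $R=M^{CN}$. So far only continuity of $\hat\bu$ has been used, which proves the last assertion.

By \eqref{eq:test}, $\gamma(z)\leq2\eta_0\|x\|^2+2\eta_0e^2+\beta_0$. If $4R\eta_0\leq1$, then \eqref{eq:back} implies $e^2\leq4R(\eta_0\|x\|^2+\beta_0)$. The Lipschitz property gives $\|\hat\bu(x)-\bu^\star\|\leq(1+\Lambda)e$. By Lemma~\ref{lem:lagr}, the cost difference is at most $\gamma(x)+M^2\|\hat\bu(x)-\bu^\star\|^2$.
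\end{proof}

Condition \eqref{eq:test} is an explicit inequality in $n_x$ variables. It involves no optimal solutions and no search over competing trajectories. With $\beta_0=0$ and $\eta_0$ sufficiently small, it establishes \eqref{eq:criterion} with $\beta=0$.

\subsection{State and Terminal Constraints}

With hard state constraints, we use one network for each remaining horizon.

\begin{proposition}\label{prop:multi}
Suppose Assumption~\ref{ass:data} holds and $\cZ$ contains the feasible initial states for all horizons $0\leq k\leq N$. For $1\leq k\leq N$, let $\hat\bu^k$ be $\Lambda$-Lipschitz on the set of feasible initial states. Suppose that it always returns a feasible sequence having admissible multipliers with gap at most $\beta_0$. Then
\begin{equation}
J_N(x,\hat\bu^N(x))-V_N(x)\leq M^{CN}\beta_0
\end{equation}
at every $x$ where some optimal sequence is a KKT point with admissible multipliers.
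\end{proposition}

\begin{proof}
We claim that every feasible pair of horizon $k$, with admissible multipliers and gap at most $\gamma$, satisfies
\begin{equation}\label{eq:multi}
\|\bu-\hat\bu^k(x)\|\leq(4K)^k\bigl(\sqrt\gamma+\sqrt{\beta_0}\bigr).
\end{equation}
This is trivial for $k=0$. For the inductive step, apply Lemma~\ref{lem:step} with $\hat\bu=\hat\bu^k$. This map is defined on $\psi(y,\cU)$, because $(v,\bw)$ is feasible at $\psi(y,v)$. Lemma~\ref{lem:lagr} gives \eqref{eq:hypa} with $\varepsilon=\beta_0$. Applying the induction hypothesis to both tails $\bw$ and $\hat\bw(z)$, and using the Lipschitz property of $\hat\bu^{k-1}$, gives \eqref{eq:hypb} with
\begin{equation*}
E=(4K)^{k-1}\bigl(\sqrt\gamma+3\sqrt{\beta_0}\bigr).
\end{equation*}
This proves \eqref{eq:multi}. Now take $\bu$ to be optimal with $\gamma=0$, and apply Lemma~\ref{lem:lagr} with $(x,\hat\bu^N(x))$ as the first pair.
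\end{proof}

\section{Computational Complexity}
\label{sec:complexity}

\subsection{Global Solutions and Network Size}

We return to Assumption~\ref{ass:lip}, and let $T$ bound the count in Theorem~\ref{thm:main} over all feasible pairs of cost at most $c$. Given a feasible $\bu$ at $x$, let $G=\nabla_{\bu}J_N(x,\bu)$, let $D_j$ be the Jacobian of $x_j$ with respect to $\bu$, and let $\mathbb B$ be the closed unit ball. Replace $\bu$ by $\bu+\Delta$, where $\Delta$ solves the convex problem
\begin{subequations}\label{eq:scp}
\begin{align}
\min_\Delta\quad&G^\top\Delta+\tfrac M2\|\Delta\|^2\\
\mathrm{s.t.}\quad&\bu+\Delta\in\cU^N,\\
&x_j+D_j\Delta+\tfrac M2\|\Delta\|^2\,\mathbb B\subseteq\cX_j,\quad 1\leq j\leq N.
\end{align}
\end{subequations}
This is an inner approximation of the moving-balls type \cite{Auslender2010}. By Taylor's theorem, it preserves feasibility, and the change in cost is at most its optimal value. In the input-constrained case it is a projected gradient step.

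\begin{theorem}\label{thm:conv}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:lip} hold, and fix $x$. Assume one of the following.
\begin{enumerate}
\item[(i)] The problem is input-constrained.
\item[(ii)] The matrix $B$ is constant, and every feasible $\bu$ at $x$ of cost at most $c$ admits a direction $\Delta^\circ$ with $\|\Delta^\circ\|\leq1$, $\bu+\Delta^\circ\in\cU^N$ and $x_j+D_j\Delta^\circ+M^{-1}\mathbb B\subseteq\cX_j$ for all $j\geq1$.
\end{enumerate}
Starting from any feasible sequence of cost at most $c$, each iteration of \eqref{eq:scp} multiplies $J_N-V_N$ by at most $1-\kappa$, where $1/\kappa=N^4M^{C(T+1)}$.
\end{theorem}

\begin{proof}
In case (i), $\gamma$ is the maximum of $-G^\top\Delta-\frac12\|\Delta\|^2$ over $\bu+\Delta\in\cU^N$. Dividing the maximiser by $M$ shows that the value of \eqref{eq:scp} is at most $-\gamma/M$. By Theorem~\ref{thm:main}, this is at most $-(J_N-V_N)/(M\Gamma)$. This is the standard use of a proximal Polyak--\L{}ojasiewicz inequality \cite{Karimi2016}. Case (ii) is proved in Appendix~\ref{app:scp}.
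\end{proof}

In case (i), the initial sequence can be obtained by continuation from the equilibrium. Define
\begin{equation}
\mathcal S=\{x:V_N(sx)\leq c/2\ \text{for all }s\in[0,1]\}.
\end{equation}
Since $J_N$ and its gradient vanish at the origin,
\begin{equation}\label{eq:quad}
\tfrac12\|\bu\|^2\leq J_N(x,\bu)\leq\tfrac M2(\|x\|^2+\|\bu\|^2)
\end{equation}
on $\cZ\times\cU^N$. Hence $\mathcal S$ contains $\Omega^N_{qc/M}$ in this case.

\begin{corollary}\label{cor:net}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:lip} hold and the problem is input-constrained.
\begin{enumerate}
\item[(a)] For $0<\eta<\min\{1,q\}$, a fixed procedure with $N^4M^{C(T+1)}\log(2/\eta)$ projected gradient steps satisfies \eqref{eq:criterion} with $\beta=0$ at every $x\in\mathcal S$.
\item[(b)] Suppose also that $\cU$ is a box, and that $g,B,\ell_0,V_f$ agree on $\cZ$ with polynomials of fixed degree whose coefficients are bounded by $M$. For $0<\epsilon<1$, a ReLU network approximates $\bu^N$ uniformly on $\mathcal S$ to accuracy $\epsilon$, with size polynomial in $n_x$, $n_u$, $N$, $M^{T+1}$ and $\log(1/\epsilon)$.
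\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $m=\lceil4M^3\rceil$ and $x^{(i)}=ix/m$. Start with the zero sequence at $x^{(0)}=0$. At each subsequent $x^{(i)}$, perform $\lceil\kappa^{-1}\log(4M^2/\eta)\rceil$ steps from the preceding sequence.

Suppose the sequence $\bu$ obtained at $x^{(i)}$ has suboptimality at most $\min\{c/4,\eta\|x\|^2\}$, as it does for $i=0$. Since $\|x\|\leq M$,
\begin{equation*}
J_N(x^{(i+1)},\bu)\leq3c/4+P\|x\|/m\leq c .
\end{equation*}
By \eqref{eq:quad}, $\|\bu\|^2\leq(M+2)\|x\|^2$, so this cost is also at most $2M^2\|x\|^2$. By Theorem~\ref{thm:conv}, the steps at $x^{(i+1)}$ multiply the suboptimality by at most $\eta/(4M^2)$, which completes the induction.

(b) The proof of Theorem~\ref{thm:conv} shows that $\gamma\leq M(J_N-V_N)$. By \eqref{eq:main}, the output of (a) therefore has squared error at most $\Gamma M^3\eta$. Choose $\eta$ so that the error is at most $\epsilon/2$.

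The procedure is then a fixed list of $W$ additions, multiplications and clippings. Both $W$ and a bound $R$ on all intermediate values are polynomial in the stated quantities. ReLU units implement addition and clipping exactly. They implement multiplication on $[-R-1,R+1]^2$ to accuracy $\delta$ with $O(\log((R+2)/\delta))$ weights \cite{Yarotsky2017}. The accumulated error is at most $(2R+3)^W\delta$ per coordinate, provided this number is at most one. A polynomial value of $\log(1/\delta)$ thus makes the additional error at most $\epsilon/2$.
\end{proof}

The construction uses the model alone and requires no training data. For bounded $T$, and $M$ polynomial in the problem size, the network is of polynomial size, although the NMPC problem need not be convex.

\subsection{Role of the Assumptions}

It might appear that any Lipschitz solution can be tracked efficiently by continuation. The following result shows that this fails without invertibility, and that invertibility alone is not enough either.

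\begin{proposition}\label{prop:lower}
Let $x=(t,w)\in\R\times\R^m$, $\sigma\in\{0,\frac12\}$, and
\begin{equation}
f(x,u)=(t/2,\ \sigma w+u),\qquad\ell_0(x)=\|x\|^2 .
\end{equation}
Consider the input-constrained problem with $N=1$ and $\cU$ the unit ball. There is a family of terminal costs, with derivatives up to order three bounded on each fixed ball independently of $m$, such that:
\begin{enumerate}
\item[(a)] for $\sigma=0$, the optimal input is unique and globally Lipschitz with an absolute constant;
\item[(b)] for $\sigma=\frac12$, Assumption~\ref{ass:data} holds;
\item[(c)] for either $\sigma$, consider any randomised algorithm that evaluates $V_f$ and these derivatives at $Q$ points. For some member of the family, it returns an input of suboptimality at most one at $x=(4,0)$ with probability at most $(Q+1)e^{-3m/8}$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:lower}.

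\section{Conclusion}
\label{sec:conclusion}

For the invertible input-affine systems considered here, a Lipschitz optimal law makes the KKT gap a bound on global suboptimality, including in the presence of hard constraints. A corresponding bound can be obtained from the Lipschitz property of a network. These results verify the stability criterion of \cite{Wang2026} without branch-and-bound over trajectories and, in the input-constrained case, give controllers that meet it with $\beta=0$.

The results are structural, and the constants have not been optimised. They are exponential in $T$ in Theorem~\ref{thm:main}, and in $N$ in Section~\ref{sec:cert}. We do not know whether this is necessary. The certificates of Section~\ref{sec:cert} still require a uniform bound over a set of initial states, which a scenario guarantee alone does not provide. Problems whose optimal law is discontinuous in the region of interest lie outside the scope of Theorem~\ref{thm:main}.

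\appendices

\section{Convergence with State Constraints}
\label{app:scp}

\begin{proof}[Proof of Theorem~\ref{thm:conv}(ii)]
At a feasible sequence of cost at most $c$, we have $\|G\|\leq M\sqrt{c/q+2c}\leq2M^2$. Let $R=6M^3$, and let $\gamma^\star$ be the infimum of the gap over multipliers with $\sum_j\|\nu_j\|\leq R$. Their costates are bounded by $P+MR$. As $B$ is constant, we may apply Theorem~\ref{thm:main} with this larger value of $P$ and with $M^C$ in place of $M$, which cannot increase $T$. Thus
\begin{equation}\label{eq:star}
J_N-V_N\leq N^4M^{C(T+1)}\gamma^\star .
\end{equation}

For fixed multipliers, the gap is the maximum over $\bu+\Delta\in\cU^N$ of
\begin{equation*}
-G^\top\Delta-\tfrac12\|\Delta\|^2+\sum_j\sup_{z\in\cX_j}\nu_j^\top(z-x_j-D_j\Delta).
\end{equation*}
Restrict the multipliers to the convex set on which the suprema are finite. The expression is convex and lower semicontinuous in the multipliers. It is concave and continuous in $\Delta$, which ranges over a compact convex set. The minimax theorem \cite{Sion1958} therefore lets us exchange the infimum and the maximum. This gives $\Delta^\star$ with $\bu+\Delta^\star\in\cU^N$ and
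\begin{equation}\label{eq:minimax}
\gamma^\star=-G^\top\Delta^\star-\tfrac12\|\Delta^\star\|^2-Re,
\end{equation}
where $e=\max_j\operatorname{dist}(x_j+D_j\Delta^\star,\cX_j)$. Since $\gamma^\star\geq0$, both $\|\Delta^\star\|$ and $e$ are at most $M^C$.

Set
\begin{equation*}
\Delta=t\Delta^\star+s\Delta^\circ,\qquad
s=2M(te+Mt^2\|\Delta^\star\|^2),
\end{equation*}
where $t=M^{-C}$ is small enough that $t\leq1/(12M^4)$ and $s\leq1/(2M^2)$. Then $t+s\leq1$, so $\bu+\Delta\in\cU^N$. Moreover,
\begin{equation}\label{eq:margin}
\tfrac M2\|\Delta\|^2\leq Mt^2\|\Delta^\star\|^2+Ms^2\leq s/M-te .
\end{equation}
Combine $x_j$, the projection of $x_j+D_j\Delta^\star$ onto $\cX_j$, and the ball in hypothesis (ii), with weights $1-t-s$, $t$ and $s$. By convexity, $\cX_j$ contains the ball of radius $s/M-te$ about $x_j+D_j\Delta$. Hence $\Delta$ is feasible for \eqref{eq:scp}. By \eqref{eq:minimax} and \eqref{eq:margin}, its objective value is at most
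\begin{equation*}
-t\bigl(\gamma^\star+\tfrac12\|\Delta^\star\|^2+Re\bigr)+3M^2s\leq-t\gamma^\star .
\end{equation*}
Together with \eqref{eq:star}, this proves the contraction.
\end{proof}

\section{Lower Bound}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We adapt the classical device of hiding a minimum in an unknown direction \cite{Nemirovsky1983}. Fix a smooth nondecreasing function $\chi$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. For a unit vector $\theta\in\R^m$, and with $\tau=\chi(t-1)$, define
\begin{align}
V_f(t,w)={}&t^2+\|w\|^2+\|w\|^8+\chi(t)\bigl(18-\tfrac32\|w\|^2\bigr)\notag\\
&-\bigl[2\tau^2-8\|w-\tau\theta\|^2\bigr]_+^4 .\label{eq:hidden}
\end{align}
This function has the stated derivative bounds and vanishes at the origin. The subtracted term is at most $16$, and is zero unless $\chi(t)=1$. Since $\|w\|^8+2\geq\frac32\|w\|^2$, we have $V_f(x)\geq\|x\|^2$. This proves (b).

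Let $\sigma=0$ and $\tau=\chi(t/2-1)$. The part of the cost that depends on $u$ is
\begin{equation}\label{eq:obj}
\tfrac32(1-\chi(t/2))\|u\|^2+\|u\|^8-\bigl[2\tau^2-8\|u-\tau\theta\|^2\bigr]_+^4 .
\end{equation}
For $\tau=0$, its unique minimiser is zero. For $\tau>0$, the first term vanishes and the minimum is negative. Any minimiser therefore has the form $u=s\tau\theta$, where $s\geq0$ minimises $s^8-[h(s)]_+^4$ with $h(s)=2-8(s-1)^2$.

This scalar function is nonnegative on $[0,\frac12]$, negative at one, and has positive derivative on $[1,\infty)$. Its stationary points in $(\frac12,1)$ are the zeros of
\begin{equation*}
\log8+3\log h(s)+\log(1-s)-7\log s .
\end{equation*}
The second derivative of this expression is strictly below $-24-4+28=0$, so there are at most two zeros. Two distinct minimisers would have a third stationary point between them. The minimiser $s^\star\in(\frac12,1)$ is therefore unique, and the optimal input is $s^\star\chi(t/2-1)\theta$. This proves (a).

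At $x=(4,0)$, \eqref{eq:obj} applies for either $\sigma$. It equals $-15$ at $u=\theta$, and is nonnegative if $\|u-\theta\|\geq\frac12$. A successful output must thus lie within $30^\circ$ of $\theta$. Likewise, the last term of \eqref{eq:hidden} affects an evaluation only if $w$ lies within $30^\circ$ of $\theta$.

Draw $\theta$ uniformly from the sphere, and fix the algorithm's random choices. Run the algorithm with that last term deleted. This determines at most $Q+1$ directions independently of $\theta$, and the actual run can succeed only if $\theta$ is within $30^\circ$ of one of them. The cap $\{\theta:\theta^\top v\geq r\}$, for a unit vector $v$, has measure at most $e^{-mr^2/2}$ \cite{Ball1997}. Taking $r=\sqrt3/2$, applying a union bound and averaging proves (c).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Parisini1995}
T.~Parisini and R.~Zoppoli, ``A receding-horizon regulator for nonlinear systems and a neural approximation,'' \emph{Automatica}, vol.~31, no.~10, 1995.

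\bibitem{Hertneck2018}
M.~Hertneck, J.~K\"ohler, S.~Trimpe, and F.~Allg\"ower, ``Learning an approximate model predictive controller with guarantees,'' \emph{IEEE Control Syst. Lett.}, vol.~2, no.~3, 2018.

\bibitem{Alsmeier2026}
H.~Alsmeier, M.~Pfefferkorn, and R.~Findeisen, ``Certified neural approximation of robust nonlinear model predictive control,'' arXiv:2610.29559, 2026.

\bibitem{Hose2023}
H.~Hose, J.~K\"ohler, M.~N. Zeilinger, and S.~Trimpe, ``Approximate non-linear model predictive control with safety-augmented neural networks,'' arXiv:2304.09575, 2023.

\bibitem{Wang2026}
A.~A. Wang, K.~Margellos, and M.~Cannon, ``Stability certification for approximate nonlinear model predictive control,'' arXiv:2611.18401, 2026.

\bibitem{Zhang2019}
X.~Zhang, M.~Bujarbaruah, and F.~Borrelli, ``Safe and near-optimal policy learning for model predictive control using primal-dual neural networks,'' in \emph{Proc. American Control Conf.}, 2019.

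\bibitem{LiYou2026}
X.~Li and K.~You, ``ReLU networks for model predictive control: Network complexity and performance guarantees,'' arXiv:2601.16764, 2026.

\bibitem{Yarotsky2017}
D.~Yarotsky, ``Error bounds for approximations with deep ReLU networks,'' \emph{Neural Networks}, vol.~94, 2017.

\bibitem{Westenbroek2021}
T.~Westenbroek, M.~Simchowitz, M.~I. Jordan, and S.~S. Sastry, ``On the stability of nonlinear receding horizon control: A geometric perspective,'' arXiv:2103.15010, 2021.

\bibitem{Ohtsuka2004}
T.~Ohtsuka, ``A continuation/GMRES method for fast computation of nonlinear receding horizon control,'' \emph{Automatica}, vol.~40, no.~4, 2004.

\bibitem{Robinson1980}
S.~M. Robinson, ``Strongly regular generalized equations,'' \emph{Math. Oper. Res.}, vol.~5, no.~1, 1980.

\bibitem{Poliquin1998}
R.~A. Poliquin and R.~T. Rockafellar, ``Tilt stability of a local minimum,'' \emph{SIAM J. Optim.}, vol.~8, no.~2, 1998.

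\bibitem{Piccoli2000}
B.~Piccoli and H.~J. Sussmann, ``Regular synthesis and sufficiency conditions for optimality,'' \emph{SIAM J. Control Optim.}, vol.~39, no.~2, 2000.

\bibitem{Vlasov1973}
L.~P. Vlasov, ``Approximative properties of sets in normed linear spaces,'' \emph{Russian Math. Surveys}, vol.~28, no.~6, 1973.

\bibitem{Auslender2010}
A.~Auslender, R.~Shefi, and M.~Teboulle, ``A moving balls approximation method for a class of smooth constrained minimization problems,'' \emph{SIAM J. Optim.}, vol.~20, no.~6, 2010.

\bibitem{Karimi2016}
H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition,'' in \emph{Proc. ECML PKDD}, 2016.

\bibitem{Sion1958}
M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, no.~1, 1958.

\bibitem{Nemirovsky1983}
A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

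\bibitem{Ball1997}
K.~Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}. Cambridge Univ. Press, 1997.

\end{thebibliography}

\end{document}
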